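# Minimax Estimation from a Privatized Mixed-Model Likelihood When Sites Are Too Few

Claude

*Autonomous unpublished manuscript*

## Abstract

In private one-shot analysis of a linear mixed model, each site releases quadratic summaries with Gaussian noise, and a server maximizes the likelihood rebuilt from them. The maximizer fails abruptly when the sites are too few. This study asks how accurately a fixed effect can still be estimated from the perturbed likelihood. With $p\to\infty$ covariates, noise variance $\sigma_{DP}^2$ and $K\asymp p\sigma_{DP}^2$ sites, the minimax mean squared error is shown to be $(\sigma_{DP}^2/K)^{h+o(1)}$. The exponent is determined for every covariate spectrum. It is the probability that a planar Brownian motion leaves an explicit domain before meeting the interval known to contain the eigenvalues. For nearly isotropic designs at the lower end of a wide interval, $h=(4/\pi)\arctan\{(K/K_*)^{1/4}\}$ below a critical number of sites $K_*$. Likelihood maximization already fails below $8K_*$. A convex fit to a complex ridge path attains the exponent without knowledge of the spectral distribution. The matching lower bound follows from an entropy estimate for the eigenvectors of Dyson Brownian motion.

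## 1 Introduction

A federated study needs enough sites to average out its privacy noise, and the consequences of having too few can be sudden. Consider the private one-shot estimator for linear mixed models (LMMs) of Hanada, Shimokawa and Maruo (2026). In their Table 1, at privacy level $\varepsilon_0=8$, the ratio of estimated to actual standard error is 0.99 with 200 sites, 33 with 100 sites, and 298 with 50 sites. The table does not reveal whether the information has been destroyed or the estimator has stopped using it. How much does the perturbed likelihood still say about a fixed effect once its maximizer is useless?

Luo et al. (2022) showed that quadratic site summaries determine the LMM likelihood. Hanada et al. (2026) added Gaussian noise and found a privacy cost of order $\sigma_{DP}^2/K$ in fixed dimension. Their expansion needs the pooled noise to be small relative to the pooled Gram matrix, whereas the failure occurs when the two have comparable operator norms.

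Other available results do not settle this regime. Work on private regression controls prediction error through regularization or sketching (Wang, 2018; Lev et al., 2026). Lolas and Ying (2021) studied shrinkage estimators of an entire matrix function. Koltchinskii and Zhilova (2021) estimated smooth scalar functionals of a noisy matrix efficiently, but their risk bound tends to zero only when the noise vanishes in operator norm. Closest in method is free deconvolution (Arizmendi et al., 2020; Tarrago, 2020). Like the G-estimators of Girko (1995), it inverts a random matrix equation, and it yields error bounds for the spectral distribution. These works do not give the minimax rate for a regression coefficient.

Three results are obtained here. (i) An estimator is constructed that converges polynomially at every finite ratio of noise to signal. (ii) Its exponent is identified as a harmonic measure and is proved optimal around every covariate spectrum. (iii) The exponent is evaluated in closed form for isotropic spectra. The main technical step is a total variation approximation for all coordinates of a random vector in the eigenbasis of a noisy matrix.

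Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their limits.

## 2 Perturbed one-shot likelihood for LMMs

### 2.1 LMM and site-level releases

Each of $K$ independent sites has $n\ge2$ patients, and
$$
y_k=X_k\beta+b_k\mathbf 1_n+\epsilon_k,\qquad b_k\sim N(0,\tau^2),\qquad \epsilon_k\sim N(0,\sigma^2I_n).
$$
Here $X_k$, $b_k$ and $\epsilon_k$ are independent. The rows of $X_k$ are i.i.d. in $\mathbb R^p$, with mean zero and unknown covariance $A$. It is known that $\|\beta\|\le B$ and that the eigenvalues of $A$ lie in $\mathcal I=[a_1,a_2]$, where $0<a_1<a_2$. The target is $\beta_1=e_1^\top\beta$.

The site summaries are
$$
S_k=(y_k,X_k)^\top(y_k,X_k),\qquad T_k=(y_k,X_k)^\top\mathbf 1_n\mathbf 1_n^\top(y_k,X_k).
$$
The releases $\tilde S_k,\tilde T_k$ add independent copies of $(U+U^\top)/2$, where $U$ has i.i.d. $N(0,\sigma_{DP}^2)$ entries.

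### 2.2 Information in the reconstructed likelihood

Put $\tilde S=\sum_k\tilde S_k$ and $\tilde T=\sum_k\tilde T_k$. The perturbed log-likelihood is
$$
l_{DP}=-\frac K2\log\{(\sigma^2)^{n-1}(\sigma^2+n\tau^2)\}
-\frac1{2\sigma^2}\binom{1}{-\beta}^{\!\top}\Big(\tilde S-\frac{\tau^2}{\sigma^2+n\tau^2}\tilde T\Big)\binom{1}{-\beta}.
$$
This function determines, and is determined by, $(\tilde S,\tilde T)$. An *estimator based on the perturbed likelihood* therefore means any measurable function of this pair.

## 3 One-shot estimation with too few sites

### 3.1 Complex ridge path

Define
$$
Y=\frac{(\tilde S+\tilde T)_{XX}}{2nK},\qquad z=\frac{(\tilde S+\tilde T)_{Xy}}{2nK},\qquad s_p=\frac{p\sigma_{DP}^2}{4n^2K}.
$$
Then $EY=A$ and $Ez=A\beta$, and the noise in $Y$ has operator norm close to $2\sqrt{s_p}$. For $\operatorname{Im}\zeta>0$, let
$$
R(\zeta)=(Y-\zeta I)^{-1},\qquad \hat m(\zeta)=p^{-1}\operatorname{tr}R(\zeta),\qquad \hat\omega(\zeta)=\zeta+s_p\hat m(\zeta).
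$$
The noisy ridge coefficient $e_1^\top R(\zeta)z$ approximates the noiseless coefficient
$$
F(\omega)=e_1^\top(A-\omega I)^{-1}A\beta
$$
at the shifted argument $\omega=\hat\omega(\zeta)$. The target is $F(0)$, which may lie away from all arguments reached in this way.

### 3.2 Proposed estimator

For a real signed measure $\nu$ on $\mathcal I$, write $F_\nu(\omega)=\int x(x-\omega)^{-1}\nu(dx)$. By the spectral theorem and the Cauchy–Schwarz inequality, $F=F_\nu$ for some $\nu$ with $|\nu|(\mathcal I)\le B$.

Let $\mathcal Z=\{\zeta:\operatorname{Im}\zeta\ge1/\log p,\ |\zeta|\le\log p\}$, and set
$$
\hat\nu\in\arg\min_{|\nu|(\mathcal I)\le B}\ \sup_{\zeta\in\mathcal Z}\big|e_1^\top R(\zeta)z-F_\nu(\hat\omega(\zeta))\big|,\qquad \hat\beta_1=F_{\hat\nu}(0). \tag{1}
$$
The problem is convex, and a measurable minimizer exists by weak-* compactness. The estimator needs no further communication or privacy budget.

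## 4 Asymptotic theory

Proofs are collected in Appendix A. The quantities $n$, $B>0$ and $\mathcal I$ are fixed, and the following conditions are used.

- **(A1) Parameters.** $\|\beta\|\le B$, $\sigma^2\in[\underline\sigma^2,\overline\sigma^2]$ and $\tau^2\in[0,\overline\tau^2]$, where $0<\underline\sigma^2<\overline\sigma^2$.
- **(A2) Covariates.** The spectrum of $A$ lies in $\mathcal I$. Each row satisfies $\|x\|^2\le Lp$ almost surely, for a fixed $L\ge a_2$.
- **(A3) Noise.** As $p\to\infty$, $\sigma_{DP}/p\to\infty$ and $s_p\to s\in(0,\infty)$.

Records of squared norm of order $p$ give a sensitivity of order $p$. The usual Gaussian calibration then has $\sigma_{DP}\asymp p\sqrt{\log(1/\delta)}/\varepsilon$. Thus the first part of (A3) holds for bounded $\varepsilon$ and $\delta\to0$. The results take $\sigma_{DP}$ as given and involve no privacy accounting.

**Proposition 1.** *Assume (A1)–(A3), $A=aI$ and $8s>a^2$. With probability tending to one, $l_{DP}$ has no local maximum in $\beta\in\mathbb R^p$ for any value of $(\sigma^2,\tau^2)$.*

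The accuracy that remains possible is described by the following quantity.

**Definition 1.** For a probability measure $\mu$ on $\mathcal I$, let
$$
\theta_\mu(\omega)=\int\frac{\mu(dx)}{|x-\omega|^2},\qquad D_s(\mu)=\{\omega\in\mathbb C:s\theta_\mu(\omega)>1\}.
$$
The exponent $h_s(\mu)$ is the probability that planar Brownian motion started at $0$ reaches $\mathbb C\setminus D_s(\mu)$ before it reaches $\mathcal I$.

Let $\mu_A$ denote the empirical eigenvalue distribution of $A$.

**Theorem 1.** *Along any sequence of models satisfying (A1)–(A3) with $\mu_A\to\mu$ weakly, estimator (1) satisfies*
$$
E(\hat\beta_1-\beta_1)^2\le p^{-h_s(\mu)+o(1)}.
$$

Informally, the ridge path reveals $F$ outside $D_s(\mu)$ with error $p^{-1/2}$, and the exponent measures the cost of continuing $F$ to the origin. Such exponents are classical in analytic continuation (Trefethen, 2020) and also occur in population recovery (Polyanskiy et al., 2017). The harder question is whether some other feature of the noisy matrices does better than the ridge path.

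**Theorem 2.** *Assume (A3). Let $\mathcal U$ be a nonempty weakly open set of probability measures on $\mathcal I$, and put $h=\inf_{\mu\in\mathcal U}h_s(\mu)$. Then*
$$
\inf_{\check\beta_1}\ \sup\ E(\check\beta_1-\beta_1)^2=p^{-h+o(1)}=\Big(\frac{\sigma_{DP}^2}{K}\Big)^{h+o(1)}.
$$
*The infimum is over estimators based on the perturbed likelihood. The supremum is over models satisfying (A1), (A2) and $\mu_A\in\mathcal U$. Estimator (1) attains this rate for every $\mathcal U$.*

*If $\sigma_{DP}/p^{3/2}\to\infty$, the result also holds with the infimum over all functions of the individual releases $\{\tilde S_k,\tilde T_k\}_{k\le K}$.*

Taking all spectra gives the global minimax exponent. Taking a neighborhood of $\mu$ shows that no estimator improves on $h_s(\mu)$ uniformly near $\mu$.

**Proposition 2.**

1. *$h_s(\mu)=1$ if and only if $s\int x^{-2}\mu(dx)\le1$.*
2. *If $\mu$ is the point mass at $a\in\mathcal I$ and $a<\sqrt s\le a_2-a$, then*
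$$
h_s(\mu)=\frac4\pi\arctan\sqrt{\frac{a_1\sqrt s}{s-a(a-a_1)}}.
$$
3. *For every $\mu$ and $a_2$, $h_s(\mu)\ge\min\{1,(a_1^2/s)^{1/4}\}$.*

## 5 Numerical illustration

Let $K_*=p\sigma_{DP}^2/(4n^2a_1^2)$, so that $a_1^2/s_p=K/K_*$. Suppose that $K\le K_*$, that the spectrum concentrates at $a_1$, and that $a_2\ge a_1+\sqrt s$. Proposition 2 gives
$$
h=\frac4\pi\arctan\{(K/K_*)^{1/4}\}.
$$
The table evaluates this formula and the bound in Proposition 2(3). Its entries are not simulation results.

| $K/K_*$ | 1 | 1/2 | 1/4 | 1/9 | 1/100 |
|---|---|---|---|---|---|
| Exponent for spectrum concentrated at $a_1$ | 1 | 0.89 | 0.78 | 2/3 | 0.39 |
| Lower bound for every spectrum | 1 | 0.84 | 0.71 | 0.58 | 0.32 |

For $A=a_1I$, Proposition 1 shows that likelihood maximization fails below $8K_*$ sites. With 72 times fewer sites than that, the same likelihood still supports a mean squared error of $p^{-2/3+o(1)}$.

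## 6 Conclusion

The perturbed likelihood remains informative well after its maximizer fails. The privacy cost $\sigma_{DP}^2/K$ is raised to a power given by a harmonic measure, and a convex estimator attains that power for every covariate spectrum.

The results concern exponents, centered covariates and equal site sizes. They do not determine the $p^{o(1)}$ factors or predict performance in small dimension. When $p\ll\sigma_{DP}\lesssim p^{3/2}$, the lower bound covers all functions of the perturbed likelihood, but it is not proved for estimators that inspect the sites separately.

## Appendix A. Proofs

Constants $c,C>0$ do not depend on $p$. Stieltjes transforms use the kernel $(x-\omega)^{-1}$, and $m_A$ is the transform of $\mu_A$.

Let $\Psi_k=(S_k,T_k)-E(S_k,T_k)$, measured in Frobenius norm. Then $\|\Psi_k\|\le C(p+\|y_k\|^2)$ and $E\|\Psi_k\|^2\le Cp^2$. Since $K\asymp p\sigma_{DP}^2\gg p^3$,
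$$
Y=A+\sqrt{s_p}H+\Delta_1,\qquad z=A\beta+\sqrt{s_p}\,g+\Delta_2,\qquad E\|\Delta_1\|_F^2+E\|\Delta_2\|^2=o(p^{-1}). \tag{2}
$$
Here $H$ is from the Gaussian orthogonal ensemble (GOE), with entry variances $(1+\mathbf 1_{i=j})/p$, and $g\sim N(0,I/p)$. They are independent of each other and of $(\Delta_1,\Delta_2)$.

### A.1 Proof of Proposition 1

Put $t=\tau^2/(\sigma^2+n\tau^2)\in[0,1/n]$. Uniformly in $t$, the Hessian in $\beta$ is a negative multiple of
$$
(1-t)aI+\sqrt{2s_p}(H'-tH'')+o_P(1),
$$
where $H',H''$ are independent GOE matrices. For the bottom unit eigenvector $v$ of $H'$, one has $v^\top H'v\to-2$ and $v^\top H''v\to0$ in probability. The displayed form at $v$ is thus at most $a-\sqrt{8s}+o_P(1)$, and the Hessian has a positive eigenvalue. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *The random variable*
$$
\mathcal D=\sup_{\zeta\in\mathcal Z}\Big\{|\hat m(\zeta)-m_A(\hat\omega(\zeta))|+|e_1^\top R(\zeta)z-F(\hat\omega(\zeta))|\Big\}
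$$
*satisfies $E\mathcal D^2\le(\log p)^C/p$.*

*Proof.* This is the standard derivation of the deformed semicircle equation. Let $\lesssim$ hide powers of $\log p$. Fix $\zeta$ with $\operatorname{Im}\zeta\ge1/(2\log p)$, so that $\|R\|\lesssim1$.

First take $\Delta_1=0$ and $\Delta_2=0$. The Gaussian Poincaré inequality gives $\operatorname{Var}\hat m\lesssim p^{-2}$ and $\operatorname{Var}(e_1^\top RA\beta)\lesssim p^{-1}$. Also $E|e_1^\top Rg|^2\lesssim p^{-1}$. Gaussian integration by parts in $(Y-\zeta I)R=I$ gives
$$
\{A-(E\hat\omega)I\}ER=I+s_pE\{(\hat m-E\hat m)R+R^2/p\}.
$$
Since $\operatorname{Im}\hat\omega\ge\operatorname{Im}\zeta$, it follows that $\|ER-\{A-(E\hat\omega)I\}^{-1}\|\lesssim p^{-1}$. Both errors in $\mathcal D$ therefore have second moment $\lesssim p^{-1}$ at $\zeta$. By (2) and the resolvent identity, this remains true with $\Delta_1,\Delta_2$ restored.

Both errors are holomorphic in $\zeta$. The mean value inequality on discs of radius $1/(2\log p)$ bounds their squared suprema, up to logarithms, by their squared area integrals over a neighborhood of $\mathcal Z$. ∎

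*Proof of Theorem 1.* Put $V=F_{\hat\nu}-F$. Then $|V(\omega)|\le2Ba_2/\operatorname{dist}(\omega,\mathcal I)$, and (1) gives $|V|\le2\mathcal D$ on $\hat\omega(\mathcal Z)$. For a small fixed $\eta>0$, let
$$
\Gamma_\eta=\{\omega:|\operatorname{Im}\omega|\ge\eta,\ |\omega|\le1/\eta,\ s\theta_\mu(\omega)\le1-\eta\}.
$$

The first claim is that $|V|\le C_\eta\mathcal D$ on $\Gamma_\eta$. By symmetry, take $\operatorname{Im}\omega>0$. For large $p$, $s_p\theta_{\mu_A}\le1-\eta/2$ on $\Gamma_\eta$. Hence $\zeta=\omega-s_pm_A(\omega)$ satisfies
$$
\operatorname{Im}\zeta=\{1-s_p\theta_{\mu_A}(\omega)\}\operatorname{Im}\omega\ge\eta^2/2
$$
and lies in $\mathcal Z$. The claim is immediate if $s_p\mathcal D\ge\eta^2/2$.

Otherwise, let $\omega'=\hat\omega(\zeta)$. Since $|\omega'-s_pm_A(\omega')-\zeta|\le s_p\mathcal D$, taking imaginary parts gives $s_p\theta_{\mu_A}(\omega')<1$. The same inequality can be written as
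$$
|\omega'-\omega|\,\Big|1-s_p\int\frac{\mu_A(dx)}{(x-\omega)(x-\omega')}\Big|\le s_p\mathcal D.
$$
By Cauchy–Schwarz, the second factor is at least $1-\sqrt{1-\eta/2}$. The claim follows because $V$ is Lipschitz on $\{\operatorname{Im}\omega\ge\eta^2/2\}$.

Let $h^\eta$ be the probability that Brownian motion from $0$ reaches $\Gamma_\eta$ before the $\eta$-neighborhood of $\mathcal I$. Outside that neighborhood, $\log|V|$ is subharmonic and bounded above. Optional stopping gives $|V(0)|\le C_\eta\mathcal D^{h^\eta}$. Jensen's inequality and Lemma 1 then give $E|V(0)|^2\le p^{-h^\eta+o(1)}$.

It remains to show that $\liminf_{\eta\to0}h^\eta\ge h_s(\mu)$. From any point outside $D_s(\mu)$, draw an open vertical ray away from the real axis. On this ray $s\theta_\mu<1$, and Brownian motion started at its tip hits it immediately. Thus almost every path counted by $h_s(\mu)$ is counted by $h^\eta$ for all small $\eta$. Fatou's lemma completes the proof. ∎

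### A.3 Proof of Theorem 2

The lower bound places a small random vector in the first column of $A$. Two laws for this vector give different values of $\beta_1$ but almost the same law for the releases. Lemmas 2 and 3 are reductions, and Lemmas 4–6 establish the indistinguishability.

**Lemma 2.** *Suppose that $\mu_j\to\mu$ weakly, $s_j\to s$, real points $\omega_j\to0$, and intervals $\mathcal I_j\to\mathcal I$. Let $\pi_j$ be the probability that Brownian motion from $\omega_j$ hits $\mathcal I_j$ strictly before leaving $D_{s_j}(\mu_j)$. Then $\liminf\pi_j\ge1-h_s(\mu)$. In particular, $h_s$ is upper semicontinuous.*

*Proof.* Only $0\in D_s(\mu)$ needs consideration. The map $(\mu,\omega)\mapsto\theta_\mu(\omega)$ is lower semicontinuous. Hence $D_s(\mu)$ is open, and each compact subset lies in $D_{s_j}(\mu_j)$ for large $j$.

Consider the component of $D_s(\mu)\cap\mathbb R$ containing $0$. The vertical lines through its endpoints avoid $D_s(\mu)$, so these endpoints are the only possible real exit points. Brownian motion avoids given points almost surely. Therefore, with probability $1-h_s(\mu)$, it reaches the interior of $\mathcal I$ within a compact subset of $D_s(\mu)$. For large $j$, the translate of such a path by $\omega_j$ is counted by $\pi_j$. Apply Fatou's lemma. ∎

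**Lemma 3.** *Let the rows of $X_k$ be $A^{1/2}$ times vectors of independent symmetric signs. Replacing each $(S_k,T_k)$ by its expectation changes the law of $(\tilde S,\tilde T)$ by $o(1)$ in total variation, uniformly under (A1) and (A2). If $\sigma_{DP}/p^{3/2}\to\infty$, the same holds for the joint law of all releases.*

*Proof.* A site's noise is $\sigma_{DP}$ times a standard Gaussian in the space of pairs of symmetric matrices. By convexity, the relative entropy between the pooled laws is at most
$$
\frac{E\|\sum_k\Psi_k\|^2}{2K\sigma_{DP}^2}\le\frac{Cp^2}{\sigma_{DP}^2}\to0.
$$

For the second statement, $y_k$ is sub-Gaussian, so $P(\|\Psi_k\|>\sigma_{DP})\le Ce^{-c\sigma_{DP}}$. Thus all $\Psi_k$ may be replaced by $\bar\Psi_k=\Psi_k\mathbf 1\{\|\Psi_k\|\le\sigma_{DP}\}$.

For fixed $M$, $\langle\Psi_k,M\rangle$ is a centered quadratic form in independent signs and normals, with variance at most $C\|M\|^2$. Hence $E\langle\Psi_1,\Psi_2\rangle^2\le Cp^2$. The chi-squared divergence for one site is
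$$
E\exp\{\langle\bar\Psi_1,\bar\Psi_2\rangle/\sigma_{DP}^2\}-1\le\|E\bar\Psi_1\|^2/\sigma_{DP}^2+Cp^2/\sigma_{DP}^4.
$$
The first term is exponentially small in $\sigma_{DP}$. After multiplication by $K$, the second is $O(p^3/\sigma_{DP}^2)$. ∎

**The matrix flow.** Put $q=p-1$. Let $\mu_0$ have a density bounded above and away from zero on its support, an interval $\mathcal I_0\subset\mathcal I$. Let $\Lambda$ be diagonal, with the $i/q$ quantiles of $\mu_0$ as entries. Set
$$
W_u=O\Lambda O^\top+H_u,
$$
where $O$ is Haar orthogonal and $H_u$ is an independent symmetric Brownian motion with entry variances $u(1+\mathbf 1_{i=j})/q$. Fix $u_0>0$, and restrict $u$ to $[u_0,u_0+2s]$.

Let $\lambda_i(u)$ be the ordered eigenvalues of $W_u$. Let $\mu_u$ be the free convolution of $\mu_0$ with the semicircle law of variance $u$. Write $m_u$, $I_u$ and $\gamma_i(u)$ for its Stieltjes transform, support and $i/q$ quantiles. Put $\hat\imath=\min(i,q+1-i)$.

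**Lemma 4 (known results).**

*(a) (Biane, 1997.) The map $\omega\mapsto\omega-um_0(\omega)$ is a homeomorphism from $\{\operatorname{Im}\omega\ge0\}\setminus D_u(\mu_0)$ onto the closed upper half-plane, conformal in the interior. Its inverse $\omega_u$ satisfies $m_u=m_0\circ\omega_u$. The density of $\mu_u$ is $\operatorname{Im}\omega_u(x)/(\pi u)$.*

*(b) (Lee et al., 2016, Section 3.) Uniformly in $i$ and $u$,*
$$
E(\lambda_i-\gamma_i)^2\le q^{-4/3+o(1)}\hat\imath^{-2/3}.
$$

*(c) (Bourgade and Yau, 2017, Section 2.) The eigenvalues do not collide, and*
$$
d\lambda_i=\sqrt{2/q}\,d\mathsf B_i+q^{-1}\sum_{j\ne i}(\lambda_i-\lambda_j)^{-1}du
$$
*for independent Brownian motions $\mathsf B_i$. Given the eigenvalue paths, the coordinates $\xi_i$ of a fixed vector in the eigenbasis form a diffusion with generator*
$$
\tfrac12\sum_{i<j}c_{ij}\nabla_{ij}^2,\qquad c_{ij}=\frac1{q(\lambda_i-\lambda_j)^2},\qquad \nabla_{ij}=\xi_i\partial_j-\xi_j\partial_i.
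$$

Part (b) is the second-moment consequence of eigenvalue rigidity. Its regularity hypothesis is a lower bound for $\theta_{\mu_0}$ on $\mathcal I_0$, where that function is infinite. The cited result uses the empirical law of $\Lambda$. Replacing it by $\mu_0$ moves every quantile by $O(1/q)$, before and after free convolution, by Weyl's inequality.

Since $\theta_{\mu_0}$ is infinite on $\mathcal I_0$ and monotone on either side, $D_u(\mu_0)$ is a Jordan domain containing $\mathcal I_0$, and $I_u$ is an interval.

Call $f$ *admissible* if it is holomorphic off $\mathcal I_0$, vanishes at infinity, and satisfies $f(\bar\omega)=\overline{f(\omega)}$. In the interior of $I_u$, define
$$
\psi_u(x)=u\,\operatorname{Im}f(\omega_u(x))/\operatorname{Im}\omega_u(x).
$$

**Lemma 5.** *The density of $\mu_u$ is uniformly comparable to the square root of the distance to the endpoints of $I_u$. For admissible $f$, the following hold with constants independent of $f$.*

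*(a) Fix a contour $\mathcal C_0$ around $\mathcal I_0$ in $D_{u_0}(\mu_0)$. Then $\psi$ extends to $x\in\mathbb R$ so that it and its derivatives in $(u,x)$ of order at most three are bounded by $C\sup_{\mathcal C_0}|f|$.*

*(b) If a fixed contour $\mathcal C_1$ around $\mathcal I_0$ lies in $D_u(\mu_0)$ at distance at least $c$ from its boundary, then $\sup_{I_u}|\psi_u|\le C\sup_{\mathcal C_1}|f|$.*

*(c) The Stieltjes transform of $\psi_u\,d\mu_u$ is $f\circ\omega_u$. For $x\in I_u$,*
$$
\partial_u\psi_u(x)=2\psi_u'(x)\operatorname{Re}m_u(x)+\int Q_u(x,y)\,\mu_u(dy), \tag{3}
$$
*where $Q_u(x,y)=\{\psi_u(y)-\psi_u(x)-\psi_u'(x)(y-x)\}/(y-x)^2$.*

*Proof.* For $x\in I_u$, write $\omega_u(x)=\alpha+i\sqrt\rho$ and $P(t)=(t-\alpha)^2+\rho$. Then
$$
u\int P^{-1}d\mu_0=1,\qquad \alpha-u\int(t-\alpha)P^{-1}d\mu_0=x.
$$
Put $M_j=u\int(t-\alpha)^jP^{-2}d\mu_0$. Using $M_2+\rho M_0=1$, the Jacobian of the left sides in $(\alpha,\rho)$ is
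$$
\begin{pmatrix}2M_1&-M_0\\2\rho M_0&M_1\end{pmatrix}.
$$
Its determinant $2M_1^2+2\rho M_0^2$ is positive, because $\rho=0$ forces $\alpha\notin\mathcal I_0$ and hence $M_1\ne0$. Thus $(\alpha,\rho)$ extends smoothly to a neighborhood of the compact set $\{(u,x):x\in I_u\}$. At the endpoints, $\partial_x\rho=1/M_1\ne0$. This proves the density claim.

For any contour $\mathcal C$ around $\mathcal I_0$ in $D_u(\mu_0)$, Cauchy's formula gives
$$
\psi_u(x)=-\frac u{2\pi i}\oint_{\mathcal C}\frac{f(\zeta)\,d\zeta}{(\zeta-\alpha)^2+\rho}.
$$
This proves (b). After multiplication by a fixed smooth cutoff, it also proves (a).

The function $f\circ\omega_u$ is holomorphic in the upper half-plane, continuous up to the real line, and zero at infinity. Its boundary imaginary part is $\pi\psi_u$ times the density of $\mu_u$. This identifies it as the stated transform. Consequently, on $I_u$,
$$
f\circ\omega_u=\psi_um_u+V_u,\qquad V_u(x)=\int\frac{\psi_u(y)-\psi_u(x)}{y-x}\mu_u(dy)\in\mathbb R.
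$$
The operator $\partial_u-m_u\partial_x$ annihilates $\omega_u$, and therefore also $m_u$ and $f\circ\omega_u$. Apply it to the last identity, take imaginary parts, and divide by $\operatorname{Im}m_u$. Since $V_u'=\int Q_u\,d\mu_u$, this gives (3). ∎

The next lemma is the main estimate. Benigni (2020) used the flow in Lemma 4(c) to prove Gaussian limits for finitely many eigenvector overlaps, whereas all $q$ coordinates are needed here. The proof uses the relative entropy method of Yau (1991) and a correlation inequality of the type in Giardinà et al. (2010).

**Lemma 6.** *Let $\kappa\le1/2$ bound $\psi$ and its derivatives as in Lemma 5(a). Given $W_{u_0}$, let $\xi\sim N(0,I+\psi_{u_0}(W_{u_0}))$, independently of later increments. Let $\xi^0\sim N(0,I)$ be independent of the matrix process. For $u_1\in[u_0,u_0+2s]$,*
$$
d_{TV}^2\{(W_{u_1},\xi),(W_{u_1},\xi^0)\}\le\kappa^2q^{o(1)}+Cq\sup_{I_{u_1}}\psi_{u_1}^2.
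$$

*Proof.* Let $E_\lambda$ denote expectation given the eigenvalue paths, and let $\xi_i(u)$ be the coordinates of $\xi$ in the eigenbasis of $W_u$. Their conditional density $\varphi_u$ is a mixture of centered Gaussians with covariances between $I/2$ and $3I/2$. Along each path the $c_{ij}$ are continuous. These facts justify the differentiations below. Set $c_{ii}=0$, and put
$$
w_i=E_\lambda\xi_i^2,\qquad r_i=w_i-1-\psi_u(\lambda_i),\qquad \mathcal E(r)=\sum_{i<j}c_{ij}(r_i-r_j)^2.
$$
The generator gives $\dot w_i=\sum_jc_{ij}(w_j-w_i)$, and $r(u_0)=0$.

*Step 1: squared coordinates are positively correlated.* Let $P_{ij}=E_\lambda\xi_i^2\xi_j^2$ for $i\ne j$, and $P_{ii}=E_\lambda\xi_i^4/3$. The identities
$$
\tfrac12\nabla_{ij}^2(\xi_i^2\xi_j^2)=\xi_i^4+\xi_j^4-6\xi_i^2\xi_j^2,\qquad \tfrac12\nabla_{ij}^2\xi_i^4=6\xi_i^2\xi_j^2-2\xi_i^4
$$
give, for all $i,j$,
$$
\dot P_{ij}=\sum_lc_{il}(P_{lj}-P_{ij})+\sum_lc_{jl}(P_{il}-P_{ij})+2c_{ij}(P_{ii}+P_{jj}-2P_{ij}).
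$$
The array $G_{ij}=P_{ij}-w_iw_j$ starts at zero and solves the same system with the added source $2c_{ij}(w_i-w_j)^2$. The system has nonnegative off-diagonal coefficients, so $G_{ij}\ge0$. The mixture representation gives $G_{ij}\le7$. Since the flow preserves $\|\xi\|$,
$$
\sum_{i\ne j}G_{ij}\le\operatorname{Var}_\lambda\|\xi\|^2=2\sum_iw_i(u_0)^2\le5q.
$$

*Step 2: entropy.* Let $\mathcal H(u)$ be the relative entropy of $\varphi_u$ with respect to $\bigotimes_iN(0,w_i)$. Then $\mathcal H(u_0)=0$, and $\mathcal H=\int\varphi\log\varphi+\frac12\sum_i\log w_i$ up to a constant. Therefore
$$
\dot{\mathcal H}=\frac12\sum_{i<j}c_{ij}\Big\{\frac{(w_i-w_j)^2}{w_iw_j}-\int\frac{(\nabla_{ij}\varphi)^2}{\varphi}\Big\}.
$$
Because $\nabla_{ij}(\xi_i\xi_j)=\xi_i^2-\xi_j^2$, integration by parts and Cauchy–Schwarz bound the integral below by $(w_i-w_j)^2/(w_iw_j+G_{ij})$. Also,
$$
c_{ij}(w_i-w_j)^2\le2\kappa^2/q+2c_{ij}(r_i-r_j)^2.
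$$
Together with Step 1, these bounds give
$$
\dot{\mathcal H}\le8\sum_{i<j}c_{ij}(w_i-w_j)^2G_{ij}\le C\{\kappa^2+\mathcal E(r)\}. \tag{4}
$$

*Step 3: the singular drift.* Divide $I_u$ into consecutive intervals $J_i$ of $\mu_u$-mass $1/q$. By Lemma 5, their lengths satisfy $\ell_i\asymp q^{-2/3}\hat\imath^{-1/3}$, and $q\mu_u$ has density at most $C/\ell_i$ on $J_i$. Put $d_i=|\lambda_i-\gamma_i|+\ell_i$. Lemma 4(b) gives $Ed_i^2\le q^{o(1)}\ell_i^2$, so $E\sum_id_i^2\le q^{-1+o(1)}$.

For $i\ne j$, define
$$
t_{ij}=q^2\int_{x\in J_i}\int_{y\in J_j}\frac{\mu_u(dy)\mu_u(dx)}{y-x},\qquad \chi_i=\frac1q\sum_{j\ne i}\Big(\frac1{\lambda_j-\lambda_i}-t_{ij}\Big).
$$
The principal value over $J_i\times J_i$ vanishes by antisymmetry. Hence
$$
q^{-1}\sum_{j\ne i}t_{ij}=q\int_{J_i}\operatorname{Re}m_u\,d\mu_u. \tag{5}
$$

For $i<j$, one has $0<t_{ij}\le C/(\ell_i+\dots+\ell_j)$. For nonadjacent intervals this follows from their distance, and for adjacent ones from the density bound. Each $\ell_l$ in the sum is at least $c\max(\ell_i,\ell_j)(1+j-i)^{-1/3}$. Thus $(\ell_i+\ell_j)t_{ij}\le C(j-i)^{-2/3}$.

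Since $|1-(\lambda_j-\lambda_i)t_{ij}|\le(d_i+d_j)t_{ij}$ and $\sum_ll^{-4/3}<\infty$, the variable
$$
Z=q^{-1}\sum_{i<j}\{1-(\lambda_j-\lambda_i)t_{ij}\}^2
$$
satisfies $EZ\le q^{o(1)}$. Antisymmetry and Cauchy–Schwarz give $|\sum_iv_i\chi_i|^2\le Z\mathcal E(v)$ for every vector $v$. For $v_i=r_i\psi_u'(\lambda_i)$, one has $\mathcal E(v)\le2\kappa^2\{\mathcal E(r)+\|r\|^2\}$. Consequently,
$$
4\Big|\sum_ir_i\psi_u'(\lambda_i)\chi_i\Big|\le\mathcal E(r)+\|r\|^2+8\kappa^2Z. \tag{6}
$$

*Step 4: energy.* Itô's formula gives
$$
dr_i=\Big\{\sum_jc_{ij}(r_j-r_i)+2\psi_u'(\lambda_i)\chi_i+\phi_i\Big\}du-\sqrt{2/q}\,\psi_u'(\lambda_i)\,d\mathsf B_i,
$$
where
$$
\phi_i=\frac1q\sum_{j\ne i}\{Q_u(\lambda_i,\lambda_j)+2\psi_u'(\lambda_i)t_{ij}\}-\partial_u\psi_u(\lambda_i)-\frac{\psi_u''(\lambda_i)}q.
$$
The functions $Q_u$, $\psi_u'$ and $\partial_u\psi_u$ are bounded by $C\kappa$ and are $C\kappa$-Lipschitz. The transform $m_u$ is bounded. Averaging (3) over $J_i$ and using (5) therefore gives $|\phi_i|\le C\kappa(d_i+q^{-1}\sum_jd_j)$. In particular, $E\|\phi\|^2\le\kappa^2q^{-1+o(1)}$.

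By (6), the drift of $\|r\|^2$ is at most
$$
-\mathcal E(r)+2\|r\|^2+8\kappa^2Z+\|\phi\|^2+2\kappa^2.
$$
Its martingale part has bounded integrands. Gronwall's inequality yields
$$
E\|r(u_1)\|^2+E\int_{u_0}^{u_1}\mathcal E(r)\,du\le\kappa^2q^{o(1)}. \tag{7}
$$

*Step 5: conclusion.* The relative entropy of $\varphi_{u_1}$ with respect to $N(0,I)$ is
$$
\mathcal H(u_1)+\tfrac12\sum_i(w_i-1-\log w_i)\le\mathcal H(u_1)+C\|r(u_1)\|^2+C\sum_i\psi_{u_1}(\lambda_i)^2.
$$
Use (4), (7) and $|\psi_{u_1}(\lambda_i)|\le\sup_{I_{u_1}}|\psi_{u_1}|+\kappa d_i$. The expectation is then at most the bound in the lemma.

Both pairs in the statement have orthogonally invariant laws. Each is thus obtained from its eigenvalues and coordinates by an independent Haar rotation. Data processing and Pinsker's inequality finish the proof. ∎

*Proof of Theorem 2.*

*Upper bound.* Any sequence of models in the class has a subsequence with $\mu_A\to\mu$. Lemma 2 gives $h_s(\mu)\ge h$. Applying Theorem 1 to nearly worst-case sequences gives the uniform bound.

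*Reduction of the lower bound.* Use the designs of Lemma 3, which satisfy (A2). It suffices to treat the Gaussian experiment in which the summaries equal their expectations. There the pooled sums are sufficient, and
$$
\begin{gathered}
E(S_k)_{XX}=E(T_k)_{XX}=nA,\qquad E(S_k)_{Xy}=E(T_k)_{Xy}=nA\beta,\\
E(S_k)_{yy}=n(\beta^\top A\beta+\sigma^2+\tau^2),\qquad E(T_k)_{yy}=n(\beta^\top A\beta+\sigma^2+n\tau^2).
\end{gathered}\tag{8}
$$
For fixed $A$, the alternatives $\beta=\pm p^{-1/2}e_1$ have bounded relative entropy. The minimax risk is thus at least $c/p$, which settles $h=1$.

Now take $\mu\in\mathcal U$ with $h_s(\mu)<1$, and $\eta>0$ with $h_s(\mu)<1-3\eta$.

*Choice of spectrum.* Take $\mu_0$ close to $\mu$, with $\mathcal I_0\subset(a_1,a_2)$ close to $\mathcal I$. Then take $u_0$ so small that $\mu_{u_0}\in\mathcal U$ and $I_{u_0}\subset(a_1,a_2)$. The point $\omega_*=\omega_{u_0}(0)=u_0m_{u_0}(0)$ lies in $(0,u_0/a_1]$.

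Let $h_0$ be the harmonic measure of the outer boundary in the ring domain $\Omega=D_{u_0+s}(\mu_0)\setminus\mathcal I_0$. By Lemma 2, the choices can be made so that
$$
\omega_*\in\Omega,\qquad h_0(\omega_*)\le h_s(\mu)+\eta<1-2\eta.
$$
These choices stay fixed as $p\to\infty$.

*Choice of $f$.* Map $\Omega$ conformally by $\Phi$ onto an annulus $\{e^{-M}<|w|<1\}$, with $\mathcal I_0$ corresponding to the unit circle and $\Phi(\omega_*)>0$. Then $|\Phi|=e^{-Mh_0}$. By uniqueness, $\Phi$ commutes with conjugation. Choose an integer $N$ with $e^{-MN(1-2\eta)}\asymp p^{-1/2}$, and put
$$
f(\omega)=p^{-\eta}\Big\{\Phi(\omega)^N-\frac1{2\pi i}\oint_{h_0=1-\eta}\frac{\Phi(\zeta)^N}{\zeta-\omega}\,d\zeta\Big\}\qquad\text{for }h_0(\omega)<1-\eta.
$$
By Cauchy's formula, $f$ is also a Cauchy integral over a contour arbitrarily close to $\mathcal I_0$. It therefore extends to an admissible function.

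On $\{h_0\le1-2\eta\}$, the displayed integral is $O(p^{-1/2})$. Put $u_1=u_0+s_pq/p$, which tends to $u_0+s$. Apply Lemma 5 with a low level curve of $h_0$ as $\mathcal C_0$, and with $\mathcal C_1=\{h_0=1-2\eta\}$. One may take $\kappa=Cp^{-\eta}$, and
$$
\sup_{I_{u_1}}|\psi_{u_1}|\le Cp^{-\eta-1/2},\qquad |f(\omega_*)|\ge cp^{-\eta-h_0(\omega_*)/(2-4\eta)}\gg\kappa p^{-1/2}. \tag{9}
$$

*Two priors.* Write $W=W_{u_0}$. Given $W$, draw
$$
v\sim N\Big(0,\frac{s_p}p\{2\kappa I\pm(1+2\kappa)\psi_{u_0}(W)\}\Big).
$$
Both covariances are positive semidefinite because $|\psi|\le\kappa\le1/2$. With $a_0=(a_1+a_2)/2$ and a small fixed $c_0>0$, set
$$
A=\begin{pmatrix}a_0&v^\top\\v&W\end{pmatrix},\qquad \beta=c_0A^{-1}e_1,\qquad \sigma^2=\overline\sigma^2-\beta^\top A\beta,\qquad \tau^2=\overline\tau^2.
$$
Since $\|v\|\to0$ in probability, Lemma 4(b) shows that (A1), (A2) and $\mu_A\in\mathcal U$ hold with probability tending to one. Conditioning on this event changes each prior by $o(1)$ in total variation.

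*Indistinguishability.* By (8), only two blocks of the data carry information about the parameters. They are the lower right block $Y_{22}$ and the column $Y_{21}$. The first is distributed as $W_{u_1}$. Given $W$, the second is independent of the first, and
$$
\{s_p(1+2\kappa)/p\}^{-1/2}\,Y_{21}\sim N(0,I\pm\psi_{u_0}(W)).
$$
Apply Lemma 6 to $f$ and to $-f$. By (9), the two laws of the data differ by $o(1)$ in total variation.

*Separation.* The Schur complement formula gives $\beta_1=c_0/(a_0-v^\top W^{-1}v)$. When the spectrum of $W$ lies in $\mathcal I$, the conditional variance of $v^\top W^{-1}v$ is at most $C\kappa^2/p$. Lemmas 4(b) and 5(c) evaluate its conditional mean and give
$$
v^\top W^{-1}v=\frac{s_pq}p\{2\kappa m_{u_0}(0)\pm(1+2\kappa)f(\omega_*)\}+O_P(\kappa p^{-1/2}).
$$
By (9), under the two priors $\beta_1$ lies within $o_P(|f(\omega_*)|)$ of two deterministic values at least $c|f(\omega_*)|$ apart.

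An estimator with maximal risk $o(f(\omega_*)^2)$ would therefore distinguish the two laws of the data, which is impossible. The minimax risk is at least
$$
c\,p^{-2\eta-(h_s(\mu)+\eta)/(1-2\eta)}.
$$
Letting $\eta\downarrow0$ and taking the infimum of the exponent over $\mu\in\mathcal U$ proves the theorem. ∎

### A.4 Proof of Proposition 2

(1) If $s\theta_\mu(0)\le1$, the motion starts outside $D_s(\mu)$, so $h_s(\mu)=1$. Otherwise $D_s(\mu)$ contains a neighborhood of $[0,a_1]$, because $\theta_\mu$ increases on that segment. The motion then hits $\mathcal I$ first with positive probability.

(2) Here $D_s(\mu)$ is the disc with center $a$ and radius $\sqrt s$, and $\mathcal I$ cuts it from $a_1$ to its right endpoint. A real Möbius map sends this slit disc to the unit disc minus $[0,1)$. It sends $0$ to $-t$, where
$$
t=\frac{a_1\sqrt s}{s-a(a-a_1)}.
$$
The square root maps the latter domain to the upper half-disc. There the harmonic measure of the arc at $w$ is $(2/\pi)\arg\{(1+w)/(1-w)\}$. At $w=i\sqrt t$, this equals $(4/\pi)\arctan\sqrt t$.

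(3) Suppose $0\in D_s(\mu)$. The function $V(\omega)=|\operatorname{Im}\sqrt{\omega-a_1}|$ is subharmonic and vanishes on $\mathcal I$. For $x\ge0$, factoring $(\omega-a_1)-x$ as a difference of squares gives $|\omega-a_1-x|\ge V(\omega)^2$. Every point of $D_s(\mu)$ is within $\sqrt s$ of $\mathcal I$, so $V\le s^{1/4}$ on its closure. Optional stopping yields $\sqrt{a_1}=V(0)\le s^{1/4}h_s(\mu)$. ∎
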